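\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Decentralized Optimization over Arbitrary Closed Sets:\\
A Randomly Weighted Method and a Matching Worst-Case Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
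Exact gossip methods for nonconvex constraints, such as RF-EXTRA on the Stiefel manifold, rely on the regularity of the feasible set. We study $n$ agents with $L$-smooth objectives and a common closed set about which nothing else is assumed. We propose RW-PGT, a gradient-tracking method that averages exact local projections with random weights. With stepsize $1/(8L)$ and any feasible initialization, its expected squared projected-gradient residual and disagreement, averaged over $K$ iterations, are $\mathcal O(1/K)$. From a common start it reaches residual $\epsilon$ in $\mathcal O(\gamma^{-1/2}\log n\cdot L\Delta/\epsilon^2)$ communication rounds. Here $\gamma$ is the spectral gap, and $\Delta$ bounds the initial objective gap and the scaled initial gradient heterogeneity. We prove that this order is optimal in the worst case over networks and high-dimensional sets. The lower bound covers randomized first-order algorithms that know the set, share randomness, and send messages of any size. For linear-span algorithms it also covers the weaker normal-cone residual. Convex sets do not require the factor $\log n$, so nonconvex constraints strictly increase the round complexity of decentralized optimization.
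\end{abstract}

\section{Introduction}
\label{sec:introduction}

In decentralized optimization, agents minimize the average of their private objectives by exchanging messages with their neighbors. For smooth unconstrained problems the cost of doing so is well understood. Correction mechanisms such as EXTRA \cite{extra} and gradient tracking \cite{next,diging} give exact convergence with constant stepsizes, and the slowdown relative to a centralized solver is controlled by the spectral gap of the network. On an expander graph it stays bounded, however many agents take part.

Many applications impose a nonconvex constraint. The best studied example is the Stiefel manifold
\[
\St(d,r)=\{X\in\R^{d\times r}:X^\top X=I_r\},
\]
for which Li and Hu \cite{lihu} recently obtained an exact $\mathcal O(1/K)$ rate with their method RF-EXTRA. Their analysis keeps the network average in a region where the constraint is well behaved. Sparse vectors and matrices of bounded rank have no such region: the projection jumps arbitrarily close to the set, and two agents with almost identical information can be sent to different branches.

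We therefore consider
\begin{equation}
\label{eq:problem}
\min_{x_1,\dots,x_n\in C}\ \frac1n\sum_{i=1}^n f_i(x_i)
\qquad\text{s.t.}\qquad x_1=\cdots=x_n,
\end{equation}
where $C\subseteq\R^p$ is an arbitrary nonempty closed set and $f_i$ is a smooth function held by agent $i$. Centralized projected gradient descent needs $\mathcal O(\epsilon^{-2})$ iterations for every such set. The set is also common knowledge, so one might expect its geometry to cost computation but no communication. This suggests the following question:

\begin{center}
\emph{Can exact gossip methods handle every closed constraint set,\\ and does nonconvexity of the constraint cost additional communication?}
\end{center}

\subsection{Related Work}

\subsubsection{Decentralized optimization in Euclidean space}

Chebyshev-accelerated gossip gives the optimal dependence $\gamma^{-1/2}$ on the spectral gap for smooth strongly convex problems \cite{scaman}. For smooth nonconvex objectives, lower bounds of order $\gamma^{-1/2}L\Delta/\epsilon^2$ and nearly matching methods appear in \cite{sunhong,ludesa,yuan}. These lower bounds divide a zero-chain function \cite{carmon} between two large, distant groups of agents. An expander contains no such pair of groups, so that technique cannot produce a factor that grows with $n$ at fixed $\gamma$.

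\subsubsection{Decentralized optimization on manifolds}

The methods of \cite{chen,denghu} use on the order of $\log n$ consensus steps per iteration to keep the agents close together. Later algorithms need only one step, either with projections \cite{rextra,xiong} or without retractions \cite{destiny,lihu,plados}. All of them use the smoothness of the manifold. Our results show that the logarithm removed by these works cannot be removed for general closed sets.

\subsubsection{Optimization over general closed sets}

Centralized projected gradient descent on closed sets is analyzed in \cite{abs}. Its fixed points are the $L$-stationary points of \cite{beckeldar}. Zeng and Yin \cite{zengyin} allow nonconvex proximal terms in decentralized gradient descent, but with a constant stepsize their limits solve a penalized problem and need not be consensual. Patterson, Eldar and Keidar \cite{patterson} treat sparsity constraints by letting a designated agent project, using either a spanning tree or a growing number of consensus steps. More generally, a spanning tree simulates each centralized iteration in a number of rounds proportional to the diameter. We know of no earlier lower bound that separates nonconvex from convex common constraints.

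\subsection{Contribution}

Both parts of the question have a positive answer. The rates below refer to the residuals and the problem class defined in Section~\ref{sec:method}.

\begin{itemize}
\item We propose randomly weighted projected gradient tracking (RW-PGT). All agents follow the same rule, using private randomness, exact projections, and $\mathcal O(\gamma^{-1/2}\log n)$ gossip rounds per iteration. The method has an exact $\mathcal O(1/K)$ rate in expectation for every closed set and every feasible initialization (Theorem~\ref{thm:upper}). Its stepsize depends only on $L$. With one of our weight distributions, the whole network computes fewer than two projections per iteration on average.

\item We prove a lower bound of $\Omega(\rho L\Delta/\epsilon^2)$ rounds on every connected graph, where $\rho$ is a median distance between agents. For linear-span algorithms it holds for the normal-cone residual (Theorem~\ref{thm:span}). For arbitrary randomized first-order algorithms that know $C$, it holds for the projected-gradient residual with stepsize $\Theta(1/L)$ (Theorem~\ref{thm:general}). The hard sets are high-dimensional and depend on $\epsilon$.

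\item Consequently, in these two settings the worst-case round complexity is $\Theta(\gamma^{-1/2}\log n\cdot L\Delta/\epsilon^2)$, whereas $\mathcal O(\gamma^{-1/2}L\Delta/\epsilon^2)$ rounds suffice for convex sets (Corollary~\ref{cor:optimal}). In particular, no bounded-degree topology gives a guarantee independent of $n$ over all closed sets.
\end{itemize}

Several ingredients are borrowed. Weighted averages are computed by ratio consensus \cite{pushsum}, normalized stable weights are classical \cite{kingman}, and the Moreau envelope serves as a potential as in \cite{davis}. Hiding a chain by random rotations is standard \cite{carmon,woodworth}. The observation that an estimate of a high-dimensional mean reveals which samples produced it comes from tracing attacks in data privacy \cite{bun,dwork}.

\subsection{Organization}

Section~\ref{sec:method} describes the method, and Section~\ref{sec:theory} proves its rate. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists the questions that remain.

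\subsection{Notation}

We write $f:=\frac1n\sum_i f_i$, $[n]:=\{1,\dots,n\}$ with $n\ge2$, and $s_+:=\max\{s,0\}$. The set of Euclidean nearest points of $C$ to $x$ is $\Pi_C(x)$. For $\mathbf x=(x_1,\dots,x_n)$, let
\[
\bar x:=\frac1n\sum_{i=1}^n x_i,
\qquad
\|\mathbf x\|_n^2:=\frac1n\sum_{i=1}^n\|x_i\|^2,
\qquad
\mathbf x-z:=(x_1-z,\dots,x_n-z).
\]
The communication graph is fixed, undirected and connected, with distances $d_{ij}$. Its gossip matrix $W$ is symmetric and doubly stochastic. We set $J:=\frac1n\mathbf 1\mathbf 1^\top$ and fix $\gamma\in(0,1)$ with $\|W-J\|_2\le1-\gamma$.

\section{A Randomly Weighted Method for Decentralized Optimization}
\label{sec:method}

We first specify the goal. For $y\in C$ and $\alpha>0$, define the \emph{projected-gradient residual} and the \emph{normal-cone residual} by
\[
r_\alpha(y):=\inf\bigl\{\|v-\nabla f(y)\|:\ y\in\Pi_C(y-\alpha v)\bigr\},
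\qquad
r_0(y):=\inf_{\alpha>0}r_\alpha(y).
\]
The condition $y\in\Pi_C(y-\alpha v)$ is equivalent to
\begin{equation}
\label{eq:prox}
\ip{v}{u}+\frac1{2\alpha}\|u\|^2\ge0\qquad\text{whenever }y+u\in C.
\end{equation}
The zeros of $r_\alpha$ are the fixed points of projected gradient descent with stepsize $\alpha$. The weaker measure $r_0$ is the distance from $-\nabla f(y)$ to the proximal normal cone, which on a smooth submanifold is the norm of the Riemannian gradient. The two measures agree on convex sets. On a finite set $r_0$ vanishes identically, while $r_\alpha$ remains informative.

For complexity statements, we call an instance \emph{$(L,\Delta)$-admissible} if each $\nabla f_i$ is $L$-Lipschitz, the starting point $0$ belongs to $C$, and
\[
f(0)-\inf_Cf\le\Delta,
\qquad
\frac1n\sum_{i=1}^n\|\nabla f_i(0)-\nabla f(0)\|^2\le L\Delta .
\]

Ordinary averaging of local projections can fail, because steps toward different branches cancel. Take $n=2$, $C=\{-1,1\}$ and $f_i=0$, and start the agents at opposite points. If each agent gives itself weight greater than $1/2$, then averaging and projecting returns it to its starting point forever.

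We prevent this cancellation by randomizing the weights. Let $\omega_1,\dots,\omega_n\ge0$ be exchangeable random variables with positive sum, and put $\pi_i:=\omega_i/\sum_j\omega_j$, so that $\E\pi_i=1/n$. The property we need is
\begin{equation}
\label{eq:weights}
\E\Bigl\|\sum_{i=1}^n\pi_iq_i\Bigr\|^2\ge\frac12\|\mathbf q\|_n^2
\qquad\text{for all }q_1,\dots,q_n\in\R^p .
\end{equation}
It says that the weighted step is long even when the individual steps sum to zero.

\begin{lemma}[Weights that prevent cancellation]
\label{lem:weights}
Inequality \eqref{eq:weights} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\omega_i=\xi_i^{-2}$, where the $\xi_i$ are independent standard Gaussians.
\item[(b)] The $\omega_i$ are independent Bernoulli$(1/n)$ variables, conditioned on not all being zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $\omega_i$ has the L\'evy law, with $\E e^{-s\omega_i}=e^{-\sqrt{2s}}$. Hence $\E[\omega_ie^{-s\omega_i}]=e^{-\sqrt{2s}}/\sqrt{2s}$. Using $z^{-2}=\int_0^\infty se^{-sz}\,ds$, we find for $i\ne j$ that
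\[
\E[\pi_i\pi_j]=\frac12\int_0^\infty e^{-n\sqrt{2s}}\,ds=\frac1{2n^2}.
\]
Since $\sum_j\E[\pi_i\pi_j]=1/n$, also $\E\pi_i^2=\frac1{2n}+\frac1{2n^2}$. The left side of \eqref{eq:weights} therefore equals $\frac12\|\bar q\|^2+\frac12\|\mathbf q\|_n^2$.

(b) Before conditioning, let $P_1$ and $P_2$ be the probabilities that exactly one, and at least two, weights are nonzero. Then $P_1=(1-1/n)^{n-1}\ge1/e$ and $P_1+2P_2\le\E\sum_i\omega_i=1$, so $P_2\le P_1$. After conditioning, with probability at least $1/2$ the weighted sum equals $q_i$ for a uniformly random $i$.
\end{proof}

Algorithm~\ref{alg:main} combines these weights with gradient tracking. It uses a mixing matrix $A=(a_{ij})$ whose rows and columns sum to one. Projections are selected by any measurable rule that does not depend on the current weights.

\begin{algorithm}[t]
\caption{RW-PGT}
\label{alg:main}
\begin{algorithmic}[1]
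\Require Mixing matrix $A$, stepsize $\alpha>0$, initial points $x_{i,0}\in C$
\State Set $v_{i,0}=\nabla f_i(x_{i,0})$ for all $i$
\For{$k=0,1,2,\dots$}
\For{each agent $i$ in parallel}
\State Choose $y_{i,k}\in\Pi_C(x_{i,k}-\alpha v_{i,k})$ and draw a fresh weight $\omega_{i,k}$
\State Mix the pairs $(\omega_{j,k}y_{j,k},\omega_{j,k})$ and set
\[
x_{i,k+1}=\frac{\sum_ja_{ij}\,\omega_{j,k}\,y_{j,k}}{\sum_ja_{ij}\,\omega_{j,k}}
\]
\State Update the gradient tracker:
\[
v_{i,k+1}=\sum_ja_{ij}\bigl(v_{j,k}+\nabla f_j(x_{j,k+1})-\nabla f_j(x_{j,k})\bigr)
\]
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We implement $A$ by $m$ rounds of Chebyshev gossip \cite{scaman}. With $\mathsf T_m$ the Chebyshev polynomial of degree $m$,
\begin{equation}
\label{eq:cheb}
A=\frac{\mathsf T_m(W/(1-\gamma))}{\mathsf T_m(1/(1-\gamma))}
\qquad\text{satisfies}\qquad
\|A-J\|_2\le2e^{-m\sqrt\gamma}.
\end{equation}
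An iteration then takes $2m$ rounds, each carrying one vector and at most one scalar.

With the weights (b), an agent whose weight is zero need not compute $y_{i,k}$ unless that point is its output. If all weights are zero, every agent sees a zero denominator and the draw is repeated. This happens with probability at most $1/e$. The expected numbers of draws and of network-wide projections per iteration are thus both below two.

\section{Convergence Analysis}
\label{sec:theory}

A standard analysis would bound the disagreement between the projections by the disagreement between their arguments. No such bound holds for a general closed set. We show instead that disagreement between the projections produces expected descent.

\subsection{Standing assumptions}

Define the reference points $z_0:=x_{1,0}$ and $z_{k+1}:=\sum_i\pi_{i,k}y_{i,k}$, all of which lie in $\conv C$. The squared step length and the joint error are
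\[
S_k:=\|\mathbf y_k-z_k\|_n^2,
\qquad
E_k:=\|\mathbf x_k-z_k\|_n^2+\alpha^2\|\mathbf v_k-\bar v_k\|_n^2 .
\]
We set $\delta:=1/60$ and write $\E_k$ for expectation over the weights of iteration $k$, given the past.

\begin{assumption}[Smoothness]
\label{ass:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, $f$ is bounded below on $C$, and $0<\alpha\le1/(8L)$.
\end{assumption}

\begin{assumption}[Weights and mixing]
\label{ass:mix}
One of the following holds.
\begin{enumerate}
\item[(G)] \emph{General sets.} The set $C$ is closed, the weights are exchangeable and satisfy \eqref{eq:weights}, and $|na_{ij}-1|\le\delta$ for all $i,j$.
\item[(R)] \emph{Regular sets.} All weights equal one and $\|A-J\|_2\le\delta$. Either $C$ is convex, or it has reach at least $\tau>0$ and
\[
\alpha\sup_{\conv C}\|\nabla f\|\le\tau/4,\qquad E_0\le\tau^2/640 .
\]
\end{enumerate}
\end{assumption}

Reach at least $\tau$ means that every point at distance less than $\tau$ from $C$ has a unique projection. The Stiefel manifold has reach one. Our subject is case (G). Case (R) is close to the setting of \cite{denghu,rextra}, and we include it as a benchmark. By \eqref{eq:cheb}, its mixing condition holds with $m=\lceil5\gamma^{-1/2}\rceil$, while that of (G) holds with $m=\lceil\gamma^{-1/2}\log(120n)\rceil$. In both cases $\|A-J\|_2\le\delta$.

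The deviation of agent $i$ from a centralized gradient step is
\[
e_{i,k}:=(x_{i,k}-\alpha v_{i,k})-(z_k-\alpha\nabla f(z_k)).
\]
The columns of $A$ sum to one, so $\bar v_k=\frac1n\sum_i\nabla f_i(x_{i,k})$ and $\|\bar v_k-\nabla f(z_k)\|\le L\|\mathbf x_k-z_k\|_n$. The Cauchy--Schwarz inequality then gives
\begin{equation}
\label{eq:e}
\|\mathbf e_k\|_n^2\le\Bigl(\tfrac98\|\mathbf x_k-z_k\|_n+\alpha\|\mathbf v_k-\bar v_k\|_n\Bigr)^2\le2.3\,E_k .
\end{equation}
Both assumptions are in force throughout this section. In proofs we omit the index $k$ and mark the index $k+1$ by a superscript $+$.

\subsection{Joint-error recursion}

\begin{lemma}[Joint-error recursion]
\label{lem:error}
For every $k$, we have $\E_kE_{k+1}\le3\delta^2(S_k+E_k)$.
\end{lemma}

\begin{proof}
In case (G), the identity $\sum_j\pi_j(y_j-z^+)=0$ gives
\[
x_i^+-z^+=\frac{\sum_j\pi_j(na_{ij}-1)(y_j-z^+)}{\sum_j\pi_j\,na_{ij}}.
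\]
Since $z^+$ minimizes $w\mapsto\sum_j\pi_j\|y_j-w\|^2$, it follows that
\[
\|x_i^+-z^+\|^2\le\frac{\delta^2}{(1-\delta)^2}\sum_j\pi_j\|y_j-z^+\|^2\le2\delta^2\sum_j\pi_j\|y_j-z\|^2 .
\]
In case (R), $\mathbf x^+-z^+=(A-J)(\mathbf y-z)$. In both cases, therefore,
\begin{equation}
\label{eq:xerr}
\E_k\|\mathbf x^+-z^+\|_n^2\le2\delta^2S .
\end{equation}
Jensen's inequality gives $\E_k\|z^+-z\|^2\le S$. Hence
\[
\E_k\|\mathbf x^+-\mathbf x\|_n^2\le3(2\delta^2S+S+E)\le4(S+E).
\]
The tracker update implies
\[
\alpha\|\mathbf v^+-\bar v^+\|_n\le\delta\bigl(\alpha\|\mathbf v-\bar v\|_n+\tfrac18\|\mathbf x^+-\mathbf x\|_n\bigr),
\]
so $\alpha^2\E_k\|\mathbf v^+-\bar v^+\|_n^2\le2\delta^2\bigl(E+\frac1{16}(S+E)\bigr)$. Adding \eqref{eq:xerr} proves the claim.
\end{proof}

\subsection{Movement of the reference point}

The next lemma shows that the reference point moves by an amount comparable to the local steps. Regularity of the set and randomness of the weights are two different ways to obtain this.

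\begin{lemma}[Movement]
\label{lem:move}
For every $k$, we have $\E_k\|z_{k+1}-z_k\|^2\ge\frac12S_k-8\|\mathbf e_k\|_n^2$.
\end{lemma}

\begin{proof}
In case (G), apply \eqref{eq:weights} to $q_i=y_i-z$.

In case (R), put $w:=z-\alpha\nabla f(z)$ and let $y\in\Pi_C(w)$. It suffices to prove
\begin{equation}
\label{eq:calm}
\|y_i-y\|\le4\|e_i\|\qquad\text{for all }i.
\end{equation}
Indeed, $z^+=\bar y$, so \eqref{eq:calm} gives $S=\|z^+-z\|^2+\|\mathbf y-\bar y\|_n^2\le\|z^+-z\|^2+16\|\mathbf e\|_n^2$.

For convex $C$, inequality \eqref{eq:calm} follows from nonexpansiveness of the projection. Otherwise we prove it by induction, together with the bounds
\[
\dist(z_k,C)\le\tau/4,\qquad E_k\le\tau^2/640,
\]
which hold for $k=0$. Assume these bounds at iteration $k$. Then $\|w-y\|\le\tau/2$, and Federer's inequality \cite[Theorem~4.8(7)]{federer} yields
\[
\ip{w-y}{y_i-y}\le\frac{\|w-y\|}{2\tau}\|y_i-y\|^2\le\frac14\|y_i-y\|^2 .
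\]
Because $y_i\in\Pi_C(w+e_i)$, we also have $\ip{w+e_i-y}{y_i-y}\ge\frac12\|y_i-y\|^2$. Subtracting gives \eqref{eq:calm}.

By \eqref{eq:e}, $\|\mathbf e\|_n\le\tau/16$, so $\|\mathbf y-y\|_n\le\tau/4$. Thus $\dist(z^+,C)\le\tau/4$ and $\sqrt S\le\tau/4+\|y-w\|+\|w-z\|\le\tau$. Lemma~\ref{lem:error} now gives $E^+\le\tau^2/640$, which completes the induction.
\end{proof}

\subsection{Exact O(1/K) convergence rate}

Our potential is the scaled Moreau envelope
\[
\Phi(z):=\inf_{y\in C}\Bigl\{\alpha f(y)+\frac58\|y-z\|^2\Bigr\}.
\]

\begin{lemma}[Descent]
\label{lem:descent}
For every $k$, we have $\E_k\Phi(z_{k+1})\le\Phi(z_k)-\frac1{16}S_k+30E_k$.
\end{lemma}

\begin{proof}
The point $y_i$ minimizes over $C$ the model
\[
M_i(y):=\alpha f(z)+\ip{\alpha\nabla f(z)-e_i}{y-z}+\tfrac12\|y-z\|^2 .
\]
By $\alpha L\le1/8$ and $|\ip{e_i}{y-z}|\le\frac1{16}\|y-z\|^2+4\|e_i\|^2$,
\[
\alpha f(y)+\tfrac38\|y-z\|^2-4\|e_i\|^2\ \le\ M_i(y)\ \le\ \alpha f(y)+\tfrac58\|y-z\|^2+4\|e_i\|^2 .
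\]
Use the left inequality at $y_i$ and take the infimum of the right side over $C$. This gives
\begin{equation}
\label{eq:approx}
\alpha f(y_i)+\tfrac58\|y_i-z\|^2\le\Phi(z)+\tfrac14\|y_i-z\|^2+8\|e_i\|^2 .
\end{equation}
Every $y_i$ is feasible, and $z^+$ is their weighted mean. Therefore
\[
\Phi(z^+)\le\sum_i\pi_i\Bigl(\alpha f(y_i)+\tfrac58\|y_i-z^+\|^2\Bigr)
=\sum_i\pi_i\Bigl(\alpha f(y_i)+\tfrac58\|y_i-z\|^2\Bigr)-\tfrac58\|z^+-z\|^2 .
\]
Take expectations and use $\E_k\pi_i=1/n$, inequality \eqref{eq:approx}, and Lemma~\ref{lem:move}:
\[
\E_k\Phi(z^+)\le\Phi(z)+\tfrac14S+8\|\mathbf e\|_n^2-\tfrac5{16}S+5\|\mathbf e\|_n^2 .
\]
The claim follows from \eqref{eq:e}.
\end{proof}

\begin{theorem}[Exact $\mathcal O(1/K)$ rate]
\label{thm:upper}
Under Assumptions~\ref{ass:smooth} and \ref{ass:mix}, let $\Delta_0:=f(x_{1,0})-\inf_Cf$. For every $K\ge1$,
\begin{equation}
\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\Biggl[\frac1n\sum_{i=1}^nr_\alpha(y_{i,k})^2+\frac{\|\mathbf y_k-\bar y_k\|_n^2}{\alpha^2}\Biggr]
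\le\frac{160\,(\alpha\Delta_0+31E_0)}{\alpha^2K}.
\end{equation}
Moreover, almost surely $y_{i,k}-y_{j,k}\to0$ for all $i,j$, and every cluster point $y^*$ of $(y_{i,k})_k$ satisfies $y^*\in\Pi_C(y^*-\alpha\nabla f(y^*))$.
\end{theorem}

\begin{proof}
Since $93\delta^2<1/32$, Lemmas~\ref{lem:error} and \ref{lem:descent} give
\[
\E_k\bigl[\Phi(z_{k+1})+31E_{k+1}\bigr]\le\Phi(z_k)+31E_k-\tfrac1{32}(S_k+E_k).
\]
We have $\Phi\ge\alpha\inf_Cf$ and $\Phi(z_0)\le\alpha f(z_0)$. Summation yields
\begin{equation}
\label{eq:sum}
\sum_{k\ge0}\E[S_k+E_k]\le32(\alpha\Delta_0+31E_0).
\end{equation}
The vector $v:=\nabla f(z)+(y_i-z-e_i)/\alpha$ satisfies $y_i-\alpha v=x_i-\alpha v_i$, so it is allowed in the definition of $r_\alpha(y_i)$. Hence
\[
\alpha\,r_\alpha(y_i)\le\tfrac98\|y_i-z\|+\|e_i\| .
\]
By \eqref{eq:e}, the mean square of the right side is at most $4(S+E)$. Also $\|\mathbf y-\bar y\|_n^2\le S$. Together with \eqref{eq:sum}, these bounds prove \eqref{eq:rate}.

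Finally, \eqref{eq:sum} implies $S_k+E_k\to0$ almost surely. The last assertions follow because $y_{i,k}\in\Pi_C(z_k-\alpha\nabla f(z_k)+e_{i,k})$ and $\Pi_C$ has a closed graph.
\end{proof}

\begin{remark}
\label{rem:cost}
On an $(L,\Delta)$-admissible instance with $x_{i,0}=0$ and $\alpha=1/(8L)$, the right side of \eqref{eq:rate} is at most $6240L\Delta/K$. Choose $K=\mathcal O(1+L\Delta/\epsilon^2)$ and return $\mathbf y_k$ for a uniformly random $k<K$. By Markov's inequality, with probability at least $9/10$, at least nine tenths of the agents then have $r_\alpha\le\epsilon$.

In case (G), all iterates stay in $\conv C$, so smoothness is needed only there. For $C=\St(d,r)$, the theorem bounds the Riemannian gradient without a penalty parameter or a neighborhood condition. Unlike RF-EXTRA, the method computes projections, which here are polar factors.
\end{remark}

\section{Lower Bounds}
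\label{sec:lower}

Define the \emph{median distance} $\rho\ge1$ of the graph as the largest integer such that
\[
|\{i:d_{ij}\ge\rho\}|\ge n/2\qquad\text{for every }j\in[n].
\]
Our hard instances have $T$ levels. Passing a level requires choosing a branch of $C$, and the branch identifies an agent $j$ whose data were used to choose it. On that branch, only agents far from $j$ see the direction of the next level. Each level therefore takes $\rho$ rounds.

\subsection{Hidden directions and rescaling}

For each $t\in[T]$, let $b_{t,1},\dots,b_{t,n}\in\R^N$ be unit vectors with pairwise inner products $1/2$. For $I\subset[n]$ and $j\notin I$, taking inner products with each $b_{t,l}$, $l\in I$, shows that
\begin{equation}
\label{eq:split}
b_{t,j}=\frac1{|I|+1}\sum_{l\in I}b_{t,l}+\zeta,
\qquad
\zeta\perp b_{t,l}\ \ (l\in I),
\qquad
\tfrac12<\|\zeta\|^2\le1 .
\end{equation}
The indices that agent $i$ may know at level $t$ after $k$ rounds will be
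\[
I_t(i,k):=\bigl\{j:\ (t-1)\rho+\min\{d_{ij},\rho\}\le k\bigr\}.
\]
The following properties are immediate.
\begin{enumerate}
\item[(I1)] $I_t(i',k-1)\subseteq I_t(i,k)$ whenever $d_{ii'}\le1$.
\item[(I2)] $I_t(i,k)$ is empty if $k<(t-1)\rho$, contains $i$ if $k\ge(t-1)\rho$, and equals $[n]$ if $k\ge t\rho$.
\item[(I3)] If $I_t(i,k)$ contains some $j$ with $d_{ij}\ge\rho$, then $k\ge t\rho$.
\end{enumerate}

We work in normalized units. In both constructions, the gradients are $L_0$-Lipschitz for an absolute constant $L_0\ge1$, and
\[
f(0)-\inf_Cf\le4T,\qquad\|\nabla f_i(0)\|\le1 .
\]
We exhibit a constant $\epsilon_0>0$ such that $(T-1)\rho$ rounds are needed to come within distance $\epsilon_0$ of a point with residual at most $\epsilon_0$.

Given $L,\Delta,\epsilon$, we then replace $C$ by $sC$ and $f_i$ by $(Ls^2/L_0)f_i(\cdot/s)$, where
\begin{equation}
\label{eq:scale}
s:=\frac{L_0\epsilon}{L\epsilon_0},
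\qquad
T:=\Bigl\lfloor\frac{\epsilon_0^2L\Delta}{4L_0\epsilon^2}\Bigr\rfloor .
\end{equation}
This multiplies gradients and residuals by $\epsilon/\epsilon_0$. It turns the stepsize $\theta/L_0$ into $\theta/L$, and the distance $\epsilon_0$ into a distance of at least $\epsilon/L$. If $T\ge2$, the rescaled instance is $(L,\Delta)$-admissible and $(T-1)\rho=\Omega(\epsilon_0^2\rho L\Delta/\epsilon^2)$.

\subsection{Linear-span algorithms}

In a \emph{linear-span algorithm}, each agent stores a linear subspace, initially $\{0\}$. Agent $i$ may enlarge it any number of times by adding $\nabla f_i(x)$, or an element of $\Pi_C(x)$, for a stored $x$. In a communication round it adds the subspaces of its neighbors. Its output is a stored point. This is the usual model for decentralized lower bounds, with projections added, and it includes RW-PGT.

\begin{theorem}[Lower bound for the normal-cone residual]
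\label{thm:span}
There is an absolute constant $c_0>0$ with the following property. For every connected graph and all $L,\Delta,\epsilon>0$ with $\epsilon^2\le c_0L\Delta$, there is an $(L,\Delta)$-admissible instance on which no linear-span algorithm using fewer than $c_0\rho L\Delta/\epsilon^2$ rounds has an output within distance $\epsilon/L$ of $\{y\in C:r_0(y)\le\epsilon\}$. The set $C$ is a finite union of segments in dimension $\mathcal O(nL\Delta/\epsilon^2)$.
\end{theorem}

\begin{proof}
Take $N=n$ and write $x=(x_1,\dots,x_T)$ with blocks $x_t\in\R^N$. Let $C$ be the tree
\[
C:=\bigl\{(b_{1,j_1},\dots,b_{t-1,j_{t-1}},\,hb_{t,j},\,0,\dots,0):\ t\in[T],\ j_1,\dots,j_{t-1},j\in[n],\ h\in[0,1]\bigr\}.
\]
With $\Gamma_{0,i}\equiv1$, define
\[
\Gamma_{t,i}(x_t):=\sum_{j:\,d_{ij}\ge\rho}\bigl(1-4\|x_t-b_{t,j}\|^2\bigr)_+^2,
\qquad
f_i(x):=-\sum_{t=1}^T\Gamma_{t-1,i}(x_{t-1})\sin\ip{x_t}{b_{t,i}} .
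\]
The bumps in $\Gamma_{t,i}$ have radius $1/2$ and their centers are at distance one, so they do not overlap. Each block occurs in at most two terms of $f_i$. Hence $\nabla f_i$ has an absolute Lipschitz constant. Also $f(0)=0$, $f\ge-T$ and $\|\nabla f_i(0)\|=1$.

\emph{Only the leaves have small residual.} A point $y\in C$ with $\|y_T\|<1$ has a representation as above with $h<1$. At least half of the agents have $\Gamma_{t-1,i}(y_{t-1})=1$. The term of level $t+1$ does not contribute to $\nabla_{x_t}f(y)$, because $y_{t+1}=0$. Since $\cos1>1/2$,
\[
\ip{\nabla_{x_t}f(y)}{b_{t,j}}
=-\frac1n\sum_i\Gamma_{t-1,i}(y_{t-1})\cos\bigl(h\ip{b_{t,j}}{b_{t,i}}\bigr)\ip{b_{t,i}}{b_{t,j}}
\le-\frac18 .
\]
Increasing $h$ slightly is feasible. Thus every $v$ satisfying \eqref{eq:prox}, for any $\alpha$, has $\ip{v_t}{b_{t,j}}\ge0$. We conclude that $r_0(y)\ge1/8$.

\emph{Information spreads slowly.} Let $\mathcal M(i,k)$ consist of all $x$ with $x_t\in\operatorname{span}\{b_{t,j}:j\in I_t(i,k)\}$ for every $t$. We claim that it contains the subspace stored by agent $i$ after $k$ rounds. By (I1), it suffices to check that $\mathcal M(i,k)$ is closed under the two local operations. Fix $x\in\mathcal M(i,k)$.

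For the gradient, \eqref{eq:split} shows that $\|x_t-b_{t,j}\|>1/2$ when $j\notin I_t(i,k)$. An active bump at level $t$ therefore has its index in $I_t(i,k)$, and its gradient lies in the required span. If $\Gamma_{t-1,i}(x_{t-1})\ne0$, then (I3) and (I2) give $i\in I_t(i,k)$. Hence $\nabla f_i(x)\in\mathcal M(i,k)$.

For the projection, let $y\in\Pi_C(x)$, and let $t$ be the last level with $I:=I_t(i,k)\ne\emptyset$. By (I2), all indices of earlier levels are known. The blocks of $y$ after $t$ vanish, since replacing them by zero would otherwise give a closer feasible point. Suppose $y_t=hb_{t,j}$ with $h>0$. Optimality forces $\ip{x_t}{b_{t,j}}$ to be positive and maximal over $j\in[n]$. For $j\notin I$, however, \eqref{eq:split} gives
\[
\ip{x_t}{b_{t,j}}=\frac1{|I|+1}\sum_{l\in I}\ip{x_t}{b_{t,l}} .
\]
When positive, this is strictly smaller than the maximum over $I$. Thus $j\in I$ and $y\in\mathcal M(i,k)$.

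After fewer than $(T-1)\rho$ rounds, every output has $x_T=0$ and is at distance at least one from every leaf. Apply \eqref{eq:scale} with $\epsilon_0=1/10$.
\end{proof}

\subsection{Arbitrary algorithms with a known constraint set}

Agents who know the tree above can go directly to a leaf. To handle such algorithms, we need a set that carries no information about the hidden directions.

A \emph{general first-order algorithm} knows the graph and $C$, and may use shared randomness. Between communication rounds, each agent $i$ may evaluate $(f_i,\nabla f_i)$ at up to $Q$ adaptively chosen points of $\R^p$. Messages, local computations and outputs are unrestricted, apart from measurability.

Fix a normalized stepsize $\alpha\in(0,1]$ and set
\[
a:=\frac\alpha{20},\qquad\kappa:=\frac{a^2}{16},\qquad\nu:=\alpha\kappa,\qquad\mu:=\frac{\nu\kappa}2 .
\]
Let $\mathcal N$ be a $\nu$-net of the unit sphere in $\R^N$ with $|\mathcal N|\le(3/\nu)^N$. Give each $c\in\mathcal N$ a unit vector $\lambda_c\in\R^{N'}$, with $\|\lambda_c-\lambda_{c'}\|\ge1$ for $c\ne c'$. The standard packing bound for spheres allows $N'=\mathcal O(N\log(3/\nu))$. Define a ball with spikes attached:
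\[
\mathcal K:=\{(c,0,0):\|c\|\le1\}\ \cup\ \{(c,h,h\lambda_c):c\in\mathcal N,\ 0\le h\le a\}
\ \subset\ \R^N\times\R\times\R^{N'} .
\]
The tips $P_c:=(c,a,a\lambda_c)$ are at distance at least $a$ from each other and from the ball. The bumps
\[
\psi_c(x):=\bigl(1-4\|x-P_c\|^2/a^2\bigr)_+^2
\]
therefore do not overlap and vanish near the ball. They satisfy $\|\nabla\psi_c\|\le4/a$, and $\nabla\psi_c$ is $\mathcal O(a^{-2})$-Lipschitz.

The hidden directions enter only through the objectives. Call $c\in\mathcal N$ \emph{labelled at level $t$} if $\max_j\ip c{b_{t,j}}>\kappa$, and let its label $\ell_t(c)$ be the smallest maximizing index. Put $\Gamma_{0,i}\equiv1$ and
\[
\Gamma_{t,i}:=\sum\bigl\{\psi_c:\ c\text{ is labelled at level }t\text{ and }d_{i,\ell_t(c)}\ge\rho\bigr\}.
\]
Fix a smooth radial cutoff $\chi$ that equals one for $\|c\|\le2$ and zero for $\|c\|\ge3$. For $x=(x_1,\dots,x_T)$ with $x_t=(c_t,h_t,w_t)$, define
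\begin{equation}
\label{eq:hard}
f_i(x):=\sum_{t=1}^T\Bigl\{\tfrac12\|c_t\|^2-h_t-\chi(c_t)\Bigl[2\bigl(\ip{c_t}{b_{t,i}}-\kappa\bigr)_+^2+a^2\,\Gamma_{t-1,i}(x_{t-1})\ip{c_t}{b_{t,i}}\Bigr]\Bigr\}.
\end{equation}
The function $a^2\Gamma_{t,i}$, its gradient, and the Lipschitz constant of its gradient are bounded by absolute constants. Each block occurs in at most two terms. Hence $\nabla f_i$ is globally $L_0$-Lipschitz, where $L_0\ge1$ is absolute and in particular independent of $\alpha$.

We have $f(0)=0$, and each term of \eqref{eq:hard} is at least $-3$ on $\mathcal K^T$. The gradients $\nabla f_i(0)$ share the contribution of $-\sum_th_t$, and the remainder has norm $a^2\le1$. The rescaling \eqref{eq:scale} uses the bound on $\nabla f_i(0)$ only to control heterogeneity, so it applies here despite this common term.

Call a block $x_t\in\mathcal K$ \emph{settled} if it lies on a spike labelled at level $t$, at height $h_t\ge7a/8$. In that case $\psi_{c_t}(x_t)\ge1/2$.

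\begin{lemma}[A feasible move with a uniform margin]
\label{lem:margin}
Suppose $x\in\mathcal K^T$ and $x_T$ is not settled. Then there are a level $t$ and a vector $u$ such that $x_t+u\in\mathcal K$, $\|u\|\le3/2$, and
\[
\ip{\nabla_{x_t}f(x)}{u}+\frac{\|u\|^2}{2\alpha}\le-\mu .
\]
\end{lemma}

\begin{proof}
Let $t$ be the first level whose block is not settled. By the definition of $\rho$, the numbers $\Gamma_i:=\Gamma_{t-1,i}(x_{t-1})\in[0,1]$ have average at least $1/4$. Write $x_t=(c,h,w)$ and $b_i=b_{t,i}$. Then
\[
g:=\nabla_{x_t}f(x)=(c-\phi,\,-1,\,0)+\beta,
\qquad
\phi:=\frac1n\sum_i\bigl[4(\ip c{b_i}-\kappa)_++a^2\Gamma_i\bigr]b_i ,
\]
where $\beta$ comes from the term of level $t+1$. We have $\|\phi\|\le5$ and $\|\beta\|\le4a$, and $\beta=0$ if $x_t$ lies in the ball. Denote the quantity to be bounded by $\Lambda(u)$. There are three cases.

\emph{Case 1: $x_t$ lies in the ball and $\|c\|\le1-\nu$.} The average $\bar b$ satisfies $\|\bar b\|\le1$ and $\ip{b_i}{\bar b}\ge1/2$. With $\sigma:=\ip c{\bar b}$, Jensen's inequality gives
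\[
\ip{c-\phi}{\bar b}\le\sigma-2(\sigma-\kappa)_+-\frac{a^2}8\le\kappa-\frac{a^2}8=-\kappa .
\]
The move $u=(\nu\bar b,0,0)$ is feasible, and $\Lambda(u)\le-\nu\kappa+\nu^2/(2\alpha)=-\mu$.

\emph{Case 2: $x_t$ lies in the ball with $\|c\|>1-\nu$, or on a spike with $h<7a/8$.} Choose $c'\in\mathcal N$ with $\|c'-c\|\le2\nu$, taking $c'=c$ on a spike. The move $u=(c'-c,\ a/8,\ a\lambda_{c'}/8)$ is feasible. Since $\nu\le a/320$ and $a\le1/20$, we have $\|u\|\le a/4$ and
\[
\Lambda(u)\le12\nu-\frac a8+a^2+\frac a{640}\le-\frac a{30}\le-\mu .
\]

\emph{Case 3: $x_t$ lies on an unlabelled spike.} Now $\|c\|=1$ and $\|\phi\|\le a^2$. The move $u=(-\alpha c,-h,-w)$ leads into the ball, and $\|u\|^2\le\alpha^2+2a^2=1.005\,\alpha^2$. Therefore
\[
\Lambda(u)\le-\alpha+\alpha a^2+a+4a\|u\|+0.51\,\alpha\le-\frac\alpha5\le-\mu .\qedhere
\]
\end{proof}

The uniform margin lets us perturb the set.

\begin{lemma}[Location of stationary points]
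\label{lem:location}
There is $\varrho>0$, depending only on $\alpha$, with the following property. Let $\mathcal K'\ni0$ be compact and within Hausdorff distance $\varrho$ of $\mathcal K$, and let $C=(\mathcal K')^T$. Then $f\ge-4T$ on $C$. Moreover, every $y\in C$ with $r_\alpha(y)\le\mu/5$ satisfies $\|y_T-P_c\|\le a/4$ for some $c$ labelled at level $T$.
\end{lemma}

\begin{proof}
Given $y\in C$, choose $x\in\mathcal K^T$ with $\|x_t-y_t\|\le\varrho$ for all $t$. Each term of \eqref{eq:hard} changes by $\mathcal O(\varrho)$ between $x$ and $y$, which gives the first assertion for small $\varrho$.

If $x_T$ is settled, it is within $\sqrt2a/8$ of a labelled tip, and the conclusion holds when $\varrho\le a/20$. Otherwise take $t$ and $u$ from Lemma~\ref{lem:margin}, and choose $u'$ with $y_t+u'\in\mathcal K'$ and $\|u'-u\|\le2\varrho$. The block gradient $\nabla_{x_t}f$ has norm at most $8$ at $x$. It depends on only three blocks, so it changes by at most $\sqrt3L_0\varrho$ between $x$ and $y$. For small enough $\varrho$, we obtain $\|u'\|\le2$ and
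\[
\ip{\nabla_{x_t}f(y)}{u'}+\frac{\|u'\|^2}{2\alpha}\le-\frac\mu2 .
\]
Comparison with \eqref{eq:prox} gives $r_\alpha(y)\ge\mu/4$, contrary to the hypothesis.
\end{proof}

We now rotate the family $(b_{t,j})_{j\in[n]}$ by a Haar-distributed orthogonal matrix, independently for each $t$. The next lemma shows that an agent is very unlikely to find a spike whose label belongs to a direction it does not know.

\begin{lemma}[Tracing]
\label{lem:trace}
Let $N>n$, $I\subset[n]$ and $j\notin I$. Let $c$, with $\|c\|\le3$, be a function of $(b_{t,l})_{l\in I}$ and of randomness independent of level $t$. Then
\begin{equation}
\label{eq:trace}
\ip c{b_{t,j}}<\max\Bigl\{\kappa,\ \max_{l\in I}\ip c{b_{t,l}}\Bigr\}
\end{equation}
with probability at least $1-2\exp\bigl(-(N-n)\kappa^2/(72n^2)\bigr)$.
\end{lemma}

\begin{proof}
Condition on $(b_{t,l})_{l\in I}$ and on the independent randomness. The vector $\zeta$ in \eqref{eq:split} is then uniform on a sphere of radius at most one, in a space of dimension at least $N-n$. Concentration on the sphere gives $\ip c\zeta\le\kappa/(2n)$ with the stated probability. Let $M\ge\kappa$ denote the right side of \eqref{eq:trace}. On this event,
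\[
\ip c{b_{t,j}}\le\frac{|I|}{|I|+1}M+\frac\kappa{2n}\le\Bigl(1-\frac1{2n}\Bigr)M<M .\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for general algorithms]
\label{thm:general}
For every $\theta\in(0,1]$ there is $c_\theta>0$ with the following property. Fix a connected graph, an integer $Q\ge1$, and $L,\Delta,\epsilon>0$ with $\epsilon^2\le c_\theta L\Delta$. There is a compact set $C$ in dimension
\[
p=\mathcal O_\theta\Bigl(\frac{n^2L\Delta}{\epsilon^2}\log\frac{nQL\Delta}{\epsilon^2}\Bigr)
\]
such that every general first-order algorithm using fewer than $c_\theta\rho L\Delta/\epsilon^2$ rounds fails on some $(L,\Delta)$-admissible instance with constraint $C$. Specifically, with probability at least $9/10$, no agent's output is within distance $\epsilon/L$ of
\[
\{y\in C:\ r_{\theta/L}(y)\le\epsilon\}.
\]
The set $C$ can be chosen to be finite, or to be a smoothly embedded torus.
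\end{theorem}

\begin{proof}
Take $\alpha=\theta/L_0$, $\epsilon_0=\mu/5$, and $C=(\mathcal K')^T$ as in Lemma~\ref{lem:location}. We may take $\mathcal K'$ to be a finite net of $\mathcal K$ containing $0$. Since $\mathcal K$ is path-connected and the ambient dimension is at least three, we may also take a smooth embedded closed curve through $0$. To obtain one, traverse a fine net by a polygonal loop near $\mathcal K$, put the loop in general position, and round its corners. In either case $C$ does not depend on the random directions.

Consider an algorithm using fewer than $(T-1)\rho$ rounds. We count its outputs as final queries.

\emph{An idealized run.} After $k$ rounds, answer the queries of agent $i$ with a modified version of \eqref{eq:hard}. At level $t$, compute labels using only the indices in $I_t(i,k)$, and omit the square bracket if $I_t(i,k)$ is empty. By (I2), this function involves only the vectors $b_{t,j}$ with $j\in I_t(i,k)$. By (I1) and induction, every query of agent $i$ after $k$ rounds is a function of these vectors and of the algorithm's randomness.

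For each query $x$ and each level $t$, apply Lemma~\ref{lem:trace} with $I=I_t(i,k)$ and every $j\notin I$ to two vectors:
\begin{itemize}
\item the component $c_t$, if $\|c_t\|\le3$;
\item the unique $c\in\mathcal N$ with $\psi_c(x_t)>0$, if there is one.
\end{itemize}
Since $\rho\le n$, there are at most $2n^3T^2(Q+1)$ applications. For a suitable $N=\mathcal O_\theta(n^2\log(nTQ))$, all the inequalities \eqref{eq:trace} hold simultaneously with probability at least $9/10$. Assume this event.

\emph{The idealized answers are correct.} By \eqref{eq:trace}, the modified and true rules give the same label, or both give no label, for every bump that is positive at a query. All other bumps vanish at that query, together with their gradients.

It remains to check the omitted brackets. Suppose $I_t(i,k)$ is empty, so that $k<(t-1)\rho$. If $\|c_t\|>3$, the cutoff vanishes near $c_t$. Otherwise \eqref{eq:trace} gives $\ip{c_t}{b_{t,i}}<\kappa$, so the first part of the bracket vanishes near $c_t$. Any label encountered at level $t-1$ belongs to $I_{t-1}(i,k)$, and by (I3) it is at distance less than $\rho$ from $i$. Thus $\Gamma_{t-1,i}$ and its gradient vanish at $x_{t-1}$. All values and gradients therefore agree, and the true and idealized runs coincide.

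\emph{The outputs fail.} Every set $I_T(i,k)$ is empty. Hence the last block of each output is at distance at least $a/2$ from all tips labelled at level $T$. By Lemma~\ref{lem:location} and $\epsilon_0<a/4$, no output is within $\epsilon_0$ of a point with $r_\alpha\le\epsilon_0$.

Averaging over the rotations gives a fixed choice of directions for which this happens with probability at least $9/10$. The rescaling \eqref{eq:scale} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} allows infeasible queries and outputs, so it applies to penalty and retraction-free methods. It also covers the usual gradient-mapping criterion. Indeed, let $\alpha=\theta/L$ and $y\in\Pi_C(x-\alpha\nabla f(x))$. If $\|x-y\|/\alpha\le\epsilon/2$, then $r_\alpha(y)\le\epsilon$ and $\|x-y\|\le\epsilon/L$. For the torus, the theorem concerns $r_\alpha$ and does not bound the cost of finding a small Riemannian gradient.
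\end{remark}

\subsection{Optimal round complexity}

\begin{corollary}[The cost of a nonconvex constraint]
\label{cor:optimal}
Consider $(L,\Delta)$-admissible instances of unrestricted dimension, with $L\Delta/\epsilon^2$ above an absolute constant. Require that, with probability at least $2/3$, some agent return a point with residual at most $\epsilon$. Use either $r_{1/(8L)}$ with general first-order algorithms, or $r_0$ with linear-span algorithms.
\begin{enumerate}
\item[(a)] For closed sets, $\mathcal O(\gamma^{-1/2}\log n\cdot L\Delta/\epsilon^2)$ rounds suffice on every network. For every $\gamma$ below an absolute constant, there are arbitrarily large networks of maximum degree three and spectral gap at least $\gamma$ on which this order is necessary.
\item[(b)] For closed convex sets, $\mathcal O(\gamma^{-1/2}L\Delta/\epsilon^2)$ rounds suffice on every network.
\item[(c)] For closed sets, every bounded-degree graph requires $\Omega(\log n\cdot L\Delta/\epsilon^2)$ rounds. On a vertex-transitive graph of diameter $D$, the complexity is $\Theta(DL\Delta/\epsilon^2)$.
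\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds in (a) and (b) follow from Remark~\ref{rem:cost} and $r_0\le r_\alpha$, using cases (G) and (R), respectively. For (c), implement $A=J$ on a spanning tree in $2D$ rounds. By Theorems~\ref{thm:span} and \ref{thm:general}, it remains to bound $\rho$ from below.

If the degrees are at most $q$, a ball of radius $k$ contains at most $(q+1)^k$ nodes. Thus $\rho=\Omega(\log n/\log(q+1))$. In a vertex-transitive graph, all open balls of radius $D/2$ have the same size, and two of them are disjoint. Thus $\rho\ge D/2$.

For (a), take a cubic graph on $n_0$ vertices from a family with Laplacian gap bounded below \cite{hlw}. Replace every edge by a path of length $\ell$, so that $n=\Theta(n_0\ell)$. A ball of radius $k\ell$ contains $\mathcal O(2^k\ell)$ nodes. Hence $\rho=\Omega(\ell\log n)$ once $n_0\ge\ell$ and $n_0$ is sufficiently large.

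To estimate the gap, let $\varphi$ be a function on the nodes. Let $\mathcal D_P$ be the sum of its squared increments along a path $P$, and put $\mathcal D:=\sum_P\mathcal D_P$. Any two values on $P$ differ by at most $\sqrt{\ell\mathcal D_P}$. If $\varphi_0$ is the mean over the original vertices, the Laplacian gap of the original graph gives
\[
\sum_{v\text{ original}}(\varphi_v-\varphi_0)^2=\mathcal O(\ell\mathcal D).
\]
Comparing each node with an endpoint of its path yields $\sum_v(\varphi_v-\varphi_0)^2=\mathcal O(\ell^2\mathcal D)$. Therefore $W=I-\mathcal L/6$, with $\mathcal L$ the Laplacian of the subdivided graph, is positive semidefinite and has gap $\Omega(\ell^{-2})$. Choose $\ell$ to be the integer part of a small constant times $\gamma^{-1/2}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Exact decentralized optimization with a constant stepsize does not require a regular constraint set. When projections are available, random weights turn disagreement into descent on any closed set. Regularity does affect communication: without it, the worst-case round complexity grows by a factor of order $\log n$, because each choice of branch must cross the network.

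The lower bounds use specially constructed sets. They do not apply to the Stiefel manifold, which is covered by case (R) under its stepsize and initialization conditions. It remains open whether sparsity or rank constraints already force the logarithm, and how the complexity depends on the reach between the two cases treated here. We also do not know whether Theorem~\ref{thm:general} extends to the normal-cone residual.

\end{document}
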